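\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}

\title{From Oblivious to Adaptive Online Learning:\\ How Many Copies Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In their reduction from online learning to private learning, Gonen, Hazan and Moran~\cite{GHM19} protect an online learner against adaptive adversaries by running $T$ independent copies of it, one for each round. We ask how many copies this task requires.

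We show that with $k$ copies and $q$ actions the optimal increase in expected regret is $\Theta(\min\{T,\,qT^2/k^2\})$, for every $k$ up to a constant fraction of $T$. In binary classification, $\Theta(T^{3/4})$ copies are therefore necessary and sufficient to preserve an expected regret of $O(\sqrt T)$. An optimal reduction is Multiplicative Weights with step size $1/T$. We also show that the answer is $\Theta(\sqrt T)$ for regret bounds that hold with high probability, and $\Theta(\sqrt M)$ for a mistake bound of $M$.
\end{abstract}

\section{Introduction}

Randomized online learners are often analyzed against an \emph{oblivious} adversary, who fixes the input sequence before the game starts. Such an analysis may fail against an \emph{adaptive} adversary, who can infer the learner's random choices from its predictions. The private-to-online reduction of Gonen, Hazan and Moran~\cite{GHM19} meets this difficulty. It samples a pool of experts once, and an adaptive adversary can look for examples on which that particular pool does badly.

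Their remedy is a general lemma \cite[Lemma 11]{GHM19}. Run $T$ independent copies of the learner on the input sequence, and let copy $t$ make the prediction of round $t$. A copy has revealed nothing before its turn, so the oblivious regret bound carries over unchanged. The time, memory and randomness of the learner, however, are all multiplied by $T$. This leads us to ask:
\begin{center}
\emph{How many copies of an oblivious learner does it take\\ to withstand an adaptive adversary?}
\end{center}
We determine, up to constant factors, the tradeoff between the number of copies and the regret.

\subsection{Main results}

A \emph{$k$-copy reduction} runs $k$ independent copies of a learner on the input sequence and combines their actions by an arbitrary rule. It has no other access to the learner or to the hypothesis class. There are $T$ rounds and $q\ge2$ actions, and losses lie in $[0,1]$. Section~\ref{sec:pre} has the full definitions. Throughout, $c>0$ denotes a sufficiently small absolute constant.

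\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $k\le T$, and let $\cA$ have expected regret at most $R$ against oblivious adversaries. Then Algorithm~\ref{alg:main}, run with $k$ copies of $\cA$, has expected regret at most
\[
R+15\,\frac{qT^2}{k^2}
\]
against adaptive adversaries.
\item[(b)] Let $k\le T/6400$. For every $k$-copy reduction there are a class, a learner whose expected regret against oblivious adversaries is at most $2$, and an adaptive adversary against which the reduction has expected regret at least
\[
c\cdot\min\Bigl\{T,\ \frac{qT^2}{k^2}\Bigr\}-1 .
\]
For $q=2$ this holds with the zero-one loss.
\end{enumerate}
\end{thm}

In binary classification, preserving an expected regret of $O(\sqrt T)$ thus takes $\Theta(T^{3/4})$ copies. A weak learner that errs on a $1/2-\gamma$ fraction of the $T$ rounds keeps half of its edge with $O(\sqrt{T/\gamma})$ copies. At the other extreme, when $q\ge T$, sublinear regret requires $\Omega(T)$ copies, and the lemma of~\cite{GHM19} is optimal.

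\paragraph{Expectation versus high probability.}
Theorem~\ref{thm:main} has the same hypothesis as the lemma of~\cite{GHM19}, namely a bound on the \emph{expected} regret. Such a bound may rely on a few seeds that do very well, and these are the hardest seeds to protect. Fewer copies suffice under two other common guarantees. Both of the following theorems concern binary classification.

\begin{thm}\label{thm:hp}
Let $0<\beta<1/2$ and $R\ge0$. Suppose that on every fixed sequence $\cA$ has regret at most $R$ with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] Any $k\ge\sqrt{T/\beta}$ copies suffice for regret $R+O(\sqrt{T\ln(1/\beta)})$ against adaptive adversaries, with probability $1-O(\beta)$.
\item[(b)] There is $c_\beta>0$ such that if $k\le c_\beta\sqrt T$, then every $k$-copy reduction has expected regret at least $cT$ for some class, some such learner with $R=2$, and some adaptive adversary.
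\end{enumerate}
\end{thm}

\begin{thm}\label{thm:mb}
Suppose that on every fixed realizable sequence $\cA$ makes at most $M\ge1$ mistakes in expectation.
\begin{enumerate}
\item[(a)] For every horizon, $O(\sqrt M)$ copies suffice to make $O(M)$ mistakes against realizable adaptive adversaries, with probability $0.99$.
\item[(b)] If $k\le c\sqrt M$ and $T$ is large enough, then every $k$-copy reduction makes at least $T/20$ mistakes in expectation for some class, some such learner, and some realizable adaptive adversary.
\end{enumerate}
\end{thm}

\paragraph{Proof overview.}
Take $q=2$, and suppose first that each round is played by a uniformly random copy. After slight smoothing, the whole game reveals only $I=O(T/k^2)$ nats about any one seed. The usual information-theoretic bound then says that the adversary can bias the loss of a copy by at most $O(T\sqrt I)=O(T^{3/2}/k)$. This is tight for the uniform rule (see the end of Section~\ref{sec:lower}), so that rule still needs $\Omega(T)$ copies for regret $O(\sqrt T)$.

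We improve $T\sqrt I$ to $TI$ by using the feedback. The adversary can bias the loss of a copy substantially only if the loss varies substantially between seeds. In that case the learner also profits from a mild preference for the copies that have done well. Multiplicative Weights with step size $1/T$ keeps all weights within a factor $e$ of each other, so it leaks little more than the uniform rule. Its profit cancels the adversary's gain up to a term of order $TI$.

In the lower bound, only a small fraction of the seeds know how to beat a default action. Leaving the default blindly is costly, so the reduction cannot afford to hide these seeds behind noise. Leaving it on their advice helps the adversary trace them, and a traced seed receives no further information.

\subsection{Related work}

\paragraph{Oblivious and adaptive online learning.}
With full information, the two adversaries are equally strong against a learner that uses fresh randomness in each round \cite{HP05}, \cite[Lemma 4.1]{CL06}. The $T$ copies of~\cite{GHM19} bring an arbitrary learner into this form. With bandit feedback, adaptivity can change the optimal mistake bound itself~\cite{FHMM24}. Bun~\cite{Bun20} proved a computational barrier to private-to-online reductions, which does not concern this step. We know of no earlier determination of the number of copies.

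\paragraph{Protecting random seeds.}
Using a new copy for each new output is called sketch switching in the streaming literature~\cite{BJWY20}. Hassidim et al.~\cite{HKMMS20} had the idea of treating the seeds as a private database, which reduces the number of copies to roughly its square root. Their method has been applied to dynamic algorithms~\cite{BKMNSS22} and to memory-bounded prediction with an accurate expert~\cite{WZZ23}. Private voting among mistake-bounded learners appears in~\cite{KMMNS23}. These works suggest the square roots in Theorems~\ref{thm:hp} and~\ref{thm:mb}; our contribution there is to prove matching upper and lower bounds with no logarithmic factors in $T$ or $M$. The rate in Theorem~\ref{thm:main} requires the additional cancellation described above.

\paragraph{Adaptive data analysis.}
Bounding bias by mutual information is due to Russo and Zou~\cite{RZ16} and Xu and Raginsky~\cite{XR17}. We bound the information by the leave-one-out method of Feldman and Steinke~\cite{FS18}. Lemma~\ref{lem:leak} is a weighted version of Blanc's observation that subsampling leaks little~\cite{Bla23}. Trading $\sqrt I$ for $I$ by changing the test function is familiar from PAC-Bayesian bounds~\cite{Cat07}.

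Our attacks build on Tardos's fingerprinting codes~\cite{Tar03}, on their extension to larger alphabets~\cite{SKC08}, and on their interactive use~\cite{LDRSW13,HU14,SU15}. Here the reduction need not estimate anything accurately, and the attacker must respect the guarantee of the underlying learner, so we prove the required statements directly.

\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{Online learning}

The actions are $0,\dots,q-1$. In round $t\le T$ the adversary chooses an instance $x_t\in\mathcal X$ and a loss vector $\ell_t\in[0,1]^q$. The learner sees $x_t$, plays an action $a_t$, and then sees $\ell_t$. Given a class $\cH$ of maps from instances to actions, the \emph{regret} is $\Lambda_T-\OPT$, where
\[
\Lambda_t=\sum_{s\le t}\ell_s(a_s),\qquad \OPT=\inf_{h\in\cH}\sum_{t\le T}\ell_t(h(x_t)).
\]
\emph{Binary classification} is the case $q=2$ and $\ell_t(a)=\one[a\ne y_t]$ for a label $y_t$. A labeled sequence is \emph{realizable} if some $h\in\cH$ makes no mistake on it.

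An \emph{oblivious} adversary fixes the whole sequence in advance. An \emph{adaptive} adversary chooses $(x_t,\ell_t)$ as a function of $a_1,\dots,a_{t-1}$ and its own coins. In the upper bounds we condition on these coins, so the adversary is deterministic.

\subsection{Reductions with $k$ copies}

We collect all coin tosses of a learner $\cA$ in a \emph{seed} $r\sim\mu$. Given its seed, the learner is deterministic.

\begin{defn}\textbf{($k$-copy reduction)}
A $k$-copy reduction draws independent seeds $r_1,\dots,r_k\sim\mu$ and runs the corresponding copies of $\cA$ on the input sequence. It chooses $a_t$ as a randomized function of the instances and the copies' actions up to round $t$, and of the loss vectors before round $t$. This function may depend on numerical parameters such as $T$ and $R$, but not on $\cA$ or $\cH$.
\end{defn}

We write $b_{t,j}$ for the action of copy $j$ in round $t$. For any seed $r$, let $L_t(r)$ be the loss of $\cA$ with seed $r$ on the first $t$ rounds of the sequence that was actually played, and let
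\[
\bar L_t=\int L_t(r)\,d\mu(r).
\]
If $\cA$ has expected regret at most $R$ against oblivious adversaries, then $\bar L_T\le\OPT+R$ holds for every sequence, however it was generated. It therefore suffices to compete with $\bar L_T$.

\subsection{Replacing a seed by a fresh one}

Suppose that in round $t$ a reduction generates a \emph{message} $z_t$ from a finite set, and that $z_t$ determines $a_t$. Let $P_t$ be the law of $z_t$ given the seeds and the earlier messages. Write $r_{-j}$ for the seeds other than $r_j$. The following lemma combines standard arguments from~\cite{RZ16,XR17,FS18}.

\begin{lem}\label{lem:decouple}
Fix $j$. Suppose that the distributions $Q_t$, and the events $\{t\le\sigma\}$ for a random time $\sigma\le T$, are determined by $r_{-j}$ and $z_1,\dots,z_{t-1}$. Put
\[
V=(r_{-j},z_1,\dots,z_\sigma),\qquad I_j=\E\sum_{t\le\sigma}\KL(P_t\,\|\,Q_t),
\]
and let $r'\sim\mu$ be independent of $V$. Then for every bounded function $f$ and every set $E$,
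\begin{align}
\E f(r_j,V)&\le I_j+\ln\E\, e^{f(r',V)},\label{eq:dv}\\
\Pr[(r_j,V)\in E]&\le I_j+2\Pr[(r',V)\in E].\label{eq:event}
\end{align}
\end{lem}
\begin{proof}
Replace the messages after time $\sigma$ by blanks. Since $r_j$ is independent of $r_{-j}$, the chain rule for mutual information gives
\[
I(r_j;V)=\sum_t I(r_j;z_t\mid r_{-j},z_1,\dots,z_{t-1}).
\]
The $t$-th term is the least expected divergence from the law of $z_t$, given all seeds and earlier messages, to a distribution determined by $r_{-j},z_1,\dots,z_{t-1}$. Hence $I(r_j;V)\le I_j$, and \eqref{eq:dv} follows from the Donsker--Varadhan inequality. For \eqref{eq:event}, take $f=\one_E$ and use $\ln(1+(e-1)p)\le 2p$.
\end{proof}

\section{The Reduction and its Analysis}

The reduction is given as Algorithm~\ref{alg:main}. Its analysis has three parts. (i)~We bound what the actions reveal about a single seed. (ii)~We bound an exponential moment of the regret to a copy in the pool. (iii)~We turn this into a bound on the expected regret to a fresh copy.

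\begin{algorithm}
\caption{Multiplicative Weights with step size $1/T$}
\label{alg:main}
\begin{algorithmic}
\State \textbf{Oracle access:} $k$ independent copies of $\cA$.
\State \textbf{Initialize} $w_j=1$ for $j=1,\dots,k$.
\For{$t=1$ to $T$}
\State Pass $x_t$ to the copies and receive their actions $b_{t,1},\dots,b_{t,k}$
\State $W_a=\sum_{j:\,b_{t,j}=a}w_j$ for every action $a$, and $W=\sum_j w_j$
\State Play $a_t=a$ with probability $(W_a+1)/(W+q)$
\State Pass $\ell_t$ to the copies
\State $w_j\gets w_j\exp(-\ell_t(b_{t,j})/T)$ for every $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{What the Actions Reveal}

\begin{lem}\label{lem:leak}
Let $w_1,\dots,w_k\in[0,1]$ be weights and let $b_1,\dots,b_k$ be actions. Let $P(a)=(W_a+1)/(W+q)$ as in Algorithm~\ref{alg:main}, and let $Q^j$ be the distribution obtained by replacing $w_j$ with $0$. Then
\[
\sum_{j=1}^k\KL(P\,\|\,Q^j)\le\frac q{W+q}.
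\]
\end{lem}
\begin{proof}
Indices with $w_j=0$ contribute nothing. For any other $j$, write $b=b_j$ and $\theta=w_j/(W+q)$. Then $P=(1-\theta)Q^j+\theta\delta_b$, where $\delta_b$ is the point mass at $b$. Since $w_j\le1$, we have $Q^j(b)\ge W_b/(W+q)$. Therefore
\[
\KL(P\,\|\,Q^j)\le\chi^2(P\,\|\,Q^j)=\theta^2\Bigl(\frac1{Q^j(b)}-1\Bigr)\le\frac{w_j}{(W+q)W_b}.
\]
For each action $b$, the indices with $b_j=b$ contribute at most $1/(W+q)$ in total.
\end{proof}

In Algorithm~\ref{alg:main} all weights stay in $[1/e,1]$, so $W\ge k/e$. Given the earlier actions, the weight and the action of a copy depend only on its own seed. We may thus apply Lemma~\ref{lem:decouple} with $z_t=a_t$, $\sigma=T$ and $Q_t=Q^j$. By symmetry all the $I_j$ are equal, and Lemma~\ref{lem:leak} gives
\begin{equation}\label{eq:info}
I_1=\frac1k\sum_j I_j\le\frac{eqT}{k^2}.
\end{equation}

\subsection{Regret to a Copy in the Pool}

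For a seed $r$, define the normalized regret to $r$ by
\[
Z(r)=\frac{\Lambda_T-L_T(r)}{T}\in[-1,1].
\]

\begin{lem}\label{lem:moment}
Algorithm~\ref{alg:main} satisfies $\E\, e^{Z(r_1)}\le 1+e^2q/k+e/T$.
\end{lem}
\begin{proof}
Let $\Phi_t=\frac1k\sum_j\exp\bigl((\Lambda_t-L_t(r_j))/T\bigr)$, so that $\Phi_0=1$ and $\Phi_t\le e$. The terms of $\Phi_{t-1}$ are proportional to the weights used in round $t$. Put $m_t=\sum_j w_j\ell_t(b_{t,j})/W$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\Phi_t\le\Phi_{t-1}\Bigl(1+\frac{\ell_t(a_t)-m_t}{T}+\frac1{T^2}\Bigr).
\]
With probability $W/(W+q)$ the algorithm follows a copy drawn in proportion to the weights, and otherwise it plays a uniform action. So, given the seeds and the past, $\ell_t(a_t)-m_t$ has mean at most $q/(W+q)\le eq/k$. Hence
\[
\E\Phi_t-\E\Phi_{t-1}\le e\Bigl(\frac{eq}{kT}+\frac1{T^2}\Bigr).
\]
Sum over $t$, and note that $\E\Phi_T=\E\, e^{Z(r_1)}$ by symmetry.
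\end{proof}

\subsection{Regret to a Fresh Copy}

Lemma~\ref{lem:moment} controls $\E[e^{Z}-1]$, which exceeds $\E Z$ by a term of order $\E Z^2$. This surplus pays for the change of measure.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $u\in[-1,1]$ we have
\begin{equation}\label{eq:elem}
\frac{1-e^u}{2}\le\ln\Bigl(1-\frac u2\Bigr).
\end{equation}
Indeed, the right side minus the left side vanishes at $0$, and its derivative is $\frac{(2-u)e^u-2}{2(2-u)}$. This has the sign of $u$, because $(2-u)e^u$ is increasing for $u\le1$.

The quantity $Z(r)$ is a function of $r$ and the actions played. Apply \eqref{eq:dv} to $f=\ln(1-Z/2)$ and use \eqref{eq:elem}:
\[
\frac{1-\E\, e^{Z(r_1)}}2\le I_1+\ln\Bigl(1-\frac{\E Z(r')}2\Bigr)\le I_1-\frac{\E Z(r')}2 .
\]
Since $r'$ is independent of the game, $T\,\E Z(r')=\E[\Lambda_T-\bar L_T]$. By \eqref{eq:info} and Lemma~\ref{lem:moment},
\[
\E[\Lambda_T-\bar L_T]\le\frac{2eqT^2}{k^2}+\frac{e^2qT}{k}+e\le\frac{15qT^2}{k^2},
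\]
where the last step uses $k\le T$ and $q\ge2$. Finally, $\bar L_T\le\OPT+R$ on every sequence.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We first show that it suffices to beat the reduction in a game where the adversary dictates the action of every seed. We then give a strategy for that game.

\subsection{From Tables to Learners}

In the \emph{table game} the seeds $r_1,\dots,r_k$ are uniform in $[N]=\{1,\dots,N\}$. Let $J$ be the set of seeds drawn. In round $t$ an \emph{attacker}, who does not see $J$, chooses a loss vector $\ell_t$ and a table $v_t:[N]\to\{0,\dots,q-1\}$. Both are functions of $a_1,\dots,a_{t-1}$ and of the attacker's coins. The reduction is shown the instance $x_t=(a_1,\dots,a_{t-1})$ and the actions $b_{t,j}=v_t(r_j)$. The loss of seed $i$ is $L_t(i)=\sum_{s\le t}\ell_s(v_s(i))$.

\begin{lem}\label{lem:realize}
Let $F:\mathbb R^N\to\mathbb R$ be the mean or a fixed order statistic. Suppose that an attacker achieves $\E[\Lambda_T-F(L_T)]\ge\Delta$ against a reduction. Then there are a class and a learner with uniform seed in $[N]$ such that $F(L_T)\le\OPT+2$ on every sequence, while some adaptive adversary forces the reduction to have expected regret at least $\Delta-1$.
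\end{lem}
\begin{proof}
Fix the attacker's coins so that the expectation is still at least $\Delta$. Let $\mathcal X$ be the tree of action sequences of length less than $T$. The table and the loss vector are now functions $v_x$ and $\ell_x$ of the node $x\in\mathcal X$.

The function $F$ is monotone and commutes with adding a constant to all coordinates. So when $x$ is played, $F(L_t)$ increases by an amount between $\min_a\ell_x(a)$ and $\max_a\ell_x(a)$. Define a hypothesis $h$ from the root down. If, along the path to $x$, the loss of $h$ is at least $F(L_{t-1})$, let $h(x)$ minimize $\ell_x$. Otherwise let $h(x)$ maximize $\ell_x$. By induction, the loss of $h$ stays within $1$ of $F(L_t)$ along every path. Set $\cH=\{h\}$.

The learner with seed $i$ plays $v_x(i)$ on instance $x$. It also computes $F(L_t)$ on the sequence it has seen. If this ever exceeds the loss of $h$ by more than $1$, it follows $h$ from then on. All seeds switch at the same time. The excess is at most $2$ at that time and does not change afterwards. Thus $F(L_T)\le\OPT+2$ on every sequence.

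The adversary plays $x_t=(a_1,\dots,a_{t-1})$ and $\ell_{x_t}$. The switch then never happens, so the reduction faces exactly the table game, and $\OPT\le F(L_T)+1$.
\end{proof}

\subsection{Tracing the Informed Seeds}

Call $\ell_t(0)-\ell_t(a)$ the \emph{gain} of action $a$ in round $t$. The attack has parameters $n\le N$ and $\tau>0$. Set
\[
\lambda=\min\Bigl\{1,\frac{q}{10n}\Bigr\},\qquad \kappa=\frac1{24},\qquad g(u)=\min\{0.9u,\,13\}-1 .
\]
The seeds $1,\dots,n$ are \emph{informed}. Each has a score, initially $0$, and is \emph{live} until its score reaches $\tau$. In every round the attacker does the following.
\begin{enumerate}
\item Draw $p$ uniformly from the simplex of distributions on actions.
\item Draw $v_t(i)\sim p$ independently for the live seeds, and set $v_t(i)=0$ for all other seeds.
\item Set $\ell_t(0)=1/2$, and $\ell_t(a)=1/2-\kappa g(qp_a)$ for $a\ne0$. In binary classification, draw instead a label $y_t\sim\Ber\bigl((1+\kappa g(2p_1))/2\bigr)$.
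\item If the reduction plays $a\ne0$, add to the score of each live seed $i$ the amount
\[
\lambda\bigl(\one[v_t(i)=a]-p_a\bigr)-\lambda^2p_a .
\]
\end{enumerate}
In both versions of Step 3, an action $a\ne0$ has expected gain $\kappa g(qp_a)$ given $p$.

\begin{lem}\label{lem:attack}
Against every $k$-copy reduction:
\begin{enumerate}
\item[(i)] A live seed has expected gain at least $\kappa/20$ in each round, given the past.
\item[(ii)] Given $J$, an informed seed outside $J$ stays live throughout with probability at least $1-e^{-\tau}$.
\item[(iii)] The total expected gain of the reduction is at most $\kappa(\tau+1)n/\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $u=qp_1$. Since $p_1\sim\mathrm{Beta}(1,q-1)$, we have $\E u=1$, $\E u^2=2q/(q+1)\ge4/3$ and $\E u^3\le6$. The inequality $\min\{z,13\}\ge z-z^2/52$ gives
\[
\E[u\,g(u)]\ge0.9\cdot\frac43-\frac{0.81\cdot6}{52}-1\ge\frac1{10}.
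\]
The expected gain of a live seed is $\kappa\frac{q-1}q\E[u\,g(u)]\ge\kappa/20$.

(ii) Let $i\notin J$ be live. Given the seeds, the past, $p$ and $a_t=a\ne0$, the entry $v_t(i)$ still has law $p$. The exponential of its score increment therefore has conditional mean
\[
\bigl(1+p_a(e^\lambda-1)\bigr)e^{-(\lambda+\lambda^2)p_a}\le1,
\]
since $e^\lambda-1\le\lambda+\lambda^2$ for $0\le\lambda\le1$. So the exponential of the score is a nonnegative supermartingale starting at $1$. It reaches $e^\tau$ with probability at most $e^{-\tau}$.

(iii) Fix a round. Condition on the seeds, the past, the coins of the reduction, and the entries $v_t(i)$ for $i\in J$. This determines $a=a_t$. Suppose that $a\ne0$, that $m\le n$ seeds of $J$ are live, and that $m_a$ of them received the action $a$. The uniform prior on $p$ gives $\E p_a=(m_a+1)/(m+q)$, which rearranges to
\[
\E[m_a-mp_a]=\E[qp_a-1].
\]
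Since $\lambda m\le q/10$, the total score of $J$ increases in expectation by
\[
\lambda\,\E[qp_a-1-\lambda mp_a]\ge\lambda\,\E[0.9qp_a-1]\ge\lambda\,\E\, g(qp_a).
\]
The right side is $\lambda/\kappa$ times the expected gain of the reduction in this round. If $a=0$, then both the gain and the change in score vanish. Now sum over the rounds. At most $n$ seeds have a score, and no score ever exceeds $\tau+1$.
\end{proof}

The bound in (iii) does not grow with $T$, whereas an unsampled informed seed keeps gaining.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take
\[
N=2k,\qquad\tau=1,\qquad n=\min\Bigl\{2k,\Bigl\lfloor\frac{qT}{6400k}\Bigr\rfloor\Bigr\}.
\]
An informed seed is outside $J$ with probability at least $1/2$. By Lemma~\ref{lem:attack}(ii), it stays live throughout with probability at least $1/4$. Seeds that are not live gain nothing, so by (i) the mean gain of all seeds is in expectation at least
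\[
\frac n{2k}\cdot\frac14\cdot\frac{\kappa T}{20}=\frac{\kappa nT}{160k}.
\]
By (iii), the expected gain of the reduction is at most
\[
2\kappa n\max\Bigl\{1,\frac{10n}q\Bigr\}\le\frac{\kappa nT}{320k}.
\]
Hence $\E[\Lambda_T-\bar L_T]\ge\kappa nT/(320k)\ge c\min\{T,qT^2/k^2\}$. Apply Lemma~\ref{lem:realize} with $F$ the mean.
\end{proof}

\paragraph{Remark.}
Following a uniformly random copy is not optimal. Let $q=2$ and $\sqrt T\le k\le T$, and let $N\to\infty$. For an odd number $m\approx T/2$ of rounds, use independent fair bits as table entries and labels. Mark the seeds that agreed with the reduction in most of these rounds. From then on, let exactly the marked seeds err. Half of all seeds are marked. Each copy, however, agrees with the reduction with probability $\frac12+\frac1{2k}$ in each round, independently across rounds, so it is marked with probability $\frac12+\Omega(\sqrt T/k)$. Thus $\E[\Lambda_T-\bar L_T]=\Omega(T^{3/2}/k)$ for the uniform rule.

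\section{Discussion}

We have determined how many independent copies are needed to carry three standard guarantees from oblivious to adaptive adversaries. For binary classification the answers are $T^{3/4}$ for an expected regret of order $\sqrt T$, $\sqrt T$ for a high-probability regret bound, and $\sqrt M$ for a mistake bound. Two questions remain open.
\begin{itemize}
\item Our lower bounds concern reductions that feed the true sequence to every copy, as the one in~\cite{GHM19} does. Can a reduction use fewer seeds if it may rewind the copies or train them on sequences of its own?
\item For $q>2$ our lower bound uses general bounded losses. What is the optimal dependence on the number of labels in multiclass classification with the zero-one loss?
\end{itemize}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:hp}}

Both remaining upper bounds use a randomized threshold. Let $\clip$ denote truncation to $[0,1]$, and set
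\[
\psi(p)=\sin^2\Bigl(\frac\pi2\,\clip(3p-1)\Bigr),\qquad
\tilde\psi(p)=\frac{\psi(p)+k^{-2}}{1+2k^{-2}}.
\]
Thus $\psi(p)=0$ for $p\le1/3$ and $\psi(p)=1$ for $p\ge2/3$.

\begin{lem}\label{lem:ramp}
If $|p-p'|\le1/k$, then $\KL\bigl(\Ber(\psi(p))\,\|\,\Ber(\tilde\psi(p'))\bigr)=O(1/k^2)$.
\end{lem}
\begin{proof}
Fix one of the two outcomes, and let $P$ and $Q$ be its probabilities under the two laws. The functions $\sqrt\psi$ and $\sqrt{1-\psi}$ are $5$-Lipschitz, and $|\tilde\psi-\psi|\le k^{-2}$. Hence $|\sqrt P-\sqrt Q|\le6/k$. Also $\sqrt Q\ge1/(2k)$, so $\sqrt P\le13\sqrt Q$. It follows that $(P-Q)^2/Q\le(14\cdot6/k)^2$. Sum over the two outcomes and use $\KL\le\chi^2$.
\end{proof}

\paragraph{Upper bound.}
Put $s=\sqrt T$. We may assume $s\ge12$, as the claim is trivial otherwise. Let $w(u)=\clip(1+u/s)$. The reduction maintains a threshold $\theta_t$, with $\theta_0=0$. In round $t$ it does the following.
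\begin{enumerate}
\item Give copy $j$ the weight $w_j=w(\theta_{t-1}-L_{t-1}(r_j))$, and let $W=\sum_jw_j$.
\item Draw $a_t$ from these weights as in Algorithm~\ref{alg:main}.
\item Independently draw $\xi_t\sim\Ber(1-\psi(W/k))$, and set $\theta_t=\theta_{t-1}+\ell_t(a_t)+\xi_t$.
\end{enumerate}
Initially $W=k$. If $W\le k/3$, then $\xi_t=1$ and no weight decreases. In any round $W$ decreases by at most $k/s\le k/12$. Thus $W\ge k/4$ always.

Take $z_t=(a_t,\xi_t)$ and $\sigma=T$ in Lemma~\ref{lem:decouple}. The threshold is a function of the messages, so each weight depends only on the messages and on that copy's seed. Let $Q_t$ be the product of $Q^j$ and $\Ber(1-\tilde\psi((W-w_j)/k))$. Lemmas~\ref{lem:leak} and~\ref{lem:ramp} and symmetry give $I_j=O(T/k^2)=O(\beta)$. By \eqref{eq:event}, each copy has regret above $R$ with probability $O(\beta)$. By Markov's inequality, with probability $1-O(\beta)$,
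\begin{equation}\label{eq:twothirds}
L_T(r_j)\le\OPT+R\quad\text{for at least $2k/3$ indices $j$.}
\end{equation}

It remains to compete with these copies. Let $\varphi(u)=\int_{-\infty}^uw$, and define
\[
G_t=\theta_t-\frac3{2k}\sum_j\varphi\bigl(\theta_t-L_t(r_j)\bigr).
\]
This is a smoothed form of the objective in the variational formula for conditional value-at-risk~\cite{RU00}. We have $G_0=-3s/4$. Since $\varphi(u)\ge\max\{u,0\}$, \eqref{eq:twothirds} implies $G_T\le\OPT+R$.

In round $t$ put $\rho_t=3W/(2k)$ and $m_t=\sum_jw_j\ell_t(b_{t,j})/W$. Each argument of $\varphi$ moves by at most $2$, and $\varphi'=w$ is $(1/s)$-Lipschitz. Therefore
\[
G_t-G_{t-1}\ge\ell_t(a_t)+(1-\rho_t)\xi_t-\rho_t\bigl(\ell_t(a_t)-m_t\bigr)-\frac3s .
\]
The term $(1-\rho_t)\xi_t$ is nonnegative, because $\xi_t=1$ only if $W<2k/3$. Summing over $t$ gives
\[
\Lambda_T\le G_T+4\sqrt T+\sum_t\rho_t\bigl(\ell_t(a_t)-m_t\bigr).
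\]
Each term of the last sum has absolute value at most $3/2$ and conditional mean at most $2\rho_t/(W+2)\le3/k$. By Azuma's inequality, the sum is at most $3T/k+O(\sqrt{T\ln(1/\beta)})$ with probability at least $1-\beta$. As $T/k\le\sqrt T$, part (a) follows. \qed

\paragraph{Lower bound.}
Use the attack of Lemma~\ref{lem:attack} for binary classification, with
\[
\gamma=\frac{\beta\kappa}{480},\qquad N=n=\lceil k/\gamma\rceil,\qquad\tau=\ln(1/\gamma).
\]
A given seed lies in $J$ with probability at most $\gamma$. If it is outside $J$, it stops being live with probability at most $\gamma$. If its entries were drawn from $p$ in all rounds, its gain would be a sum of $T$ independent variables in $[-1,1]$, each of mean at least $\kappa/20$. Since $1\le k\le c_\beta\sqrt T$, a small enough $c_\beta$ makes $T$ so large that this sum is below $\kappa T/40$ with probability at most $\gamma$.

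Hence each seed gains less than $\kappa T/40$ with probability at most $3\gamma$. By Markov's inequality, more than $\beta N$ seeds do so with probability at most $3\gamma/\beta$. Let $F$ be the $\lceil(1-\beta)N\rceil$-th smallest coordinate. Gains are always at least $-T$, so
\[
\E\Bigl[\sum_t\ell_t(0)-F(L_T)\Bigr]\ge\frac{\kappa T}{40}-\frac{6\gamma}{\beta}T=\frac{\kappa T}{80}.
\]
By Lemma~\ref{lem:attack}(iii), the expected gain of the reduction is $O_\beta(k^2)$, which is at most $\kappa T/160$ for small $c_\beta$. Thus $\E[\Lambda_T-F(L_T)]\ge\kappa T/160$. Now apply Lemma~\ref{lem:realize}. Its conclusion $F(L_T)\le\OPT+2$ says that the learner has regret at most $2$ with probability at least $1-\beta$. \qed

\section{Proof of Theorem~\ref{thm:mb}}

\paragraph{Upper bound.}
Let $k\ge12$, and let $B$ be a positive integer. A copy \emph{retires} after its $B$-th mistake. Its \emph{vote} is its prediction while it is active, and $1/2$ once it has retired. The reduction computes the average vote $p_t$ and predicts $1$ with probability $\psi(p_t)$.

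Call round $t$ \emph{contested} if $|p_t-y_t|\ge1/6$. The reduction errs only in contested rounds. Fix $j$, and let $\sigma_j$ be the first round after which more than $k/6$ copies other than $j$ have retired, or $T$ if there is none. At the start of any round $t\le\sigma_j$, at most $k/6+1\le k/4$ copies are retired, and they contribute at most $1/8$ to $|p_t-y_t|$. So if the round is contested, at least $k/24$ active copies err. Active copies make at most $kB$ mistakes in total. Hence at most $24B$ rounds up to $\sigma_j$ are contested.

Let $p'_t$ be the average vote when the vote of copy $j$ is replaced by $1/2$. Then $p'_t$ does not depend on $r_j$ given the earlier predictions, and $|p_t-p'_t|\le1/(2k)$. Define $Q_t$ as follows.
\begin{itemize}
\item If $p'_t\notin[1/4,3/4]$, let $Q_t=\Ber(\psi(p'_t))$. This equals the law of $a_t$.
\item Otherwise let $Q_t=\Ber(\tilde\psi(p'_t))$. In this case the round is contested, and the divergence is $O(1/k^2)$ by Lemma~\ref{lem:ramp}.
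\end{itemize}
Lemma~\ref{lem:decouple} applies with $z_t=a_t$ and $\sigma=\sigma_j$, and $I_j=O(B/k^2)$. A fresh copy makes $B$ mistakes on the first $\sigma_j$ rounds with probability at most $M/B$. By \eqref{eq:event}, copy $j$ retires by time $\sigma_j$ with probability $O(M/B+B/k^2)$.

Suppose that more than $k/6$ copies retire during the game, and consider the first time this happens. That time is at most $\sigma_j$ for every $j$, so more than $k/6$ copies $j$ retire by their own time $\sigma_j$. By Markov's inequality this has probability $O(M/B+B/k^2)$. In the remaining case $\sigma_j=T$, and the reduction makes at most $24B$ mistakes. To finish, take $B=\lceil CM\rceil$ and $k=\lceil C\sqrt M\rceil$ for a large constant $C$. \qed

\paragraph{Lower bound.}
The attacker must now keep $\bar L_T$ bounded independently of $T$. It does so by tracing within nested sets of seeds, which become cheaper to probe as they shrink.

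Play the table game with $N=kT$. Let $D=\lceil\log_{100}T\rceil$ and $s_d=560k\cdot4^d$. Each seed has a \emph{level} in $\{0,\dots,D\}$ and one score for each level, all initially $0$. Let $v^d$ be the table that equals $1$ on the seeds of level below $d$ and $0$ on the others. Let $g_d$ be the probability, given the attacker's view of the past, that the reduction would predict $1$ in the current round if the table were $v^d$. The attacker uses the first applicable rule.
\begin{enumerate}
\item If $g_0\ge1/4$, play $v^0$ with label $0$.
\item If $g_D\le3/4$, play $v^D$ with label $1$.
\item Otherwise $g_D-g_0>1/2$, so some $d<D$ has $g_{d+1}-g_d\ge2^{-d-2}$. \emph{Probe} level $d$, with label $1$, as follows. Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Seeds below level $d$ get $1$, seeds above it get $0$, and seeds of level $d$ get independent $\Ber(p)$ entries. Add
\[
a_t\cdot\frac{v_t(i)-p}{\sqrt{p(1-p)}}
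\]
to the level-$d$ score of each seed $i$ of level $d$. If that score reaches $10s_d$, move the seed to level $d+1$.
\end{enumerate}
The attacker \emph{quits} once some level $d$ has been probed $s_d^2$ times, or once $\bar L_t>M-1$. From then on it plays the zero table with label $0$. We bound the probability of each reason for quitting.

\emph{Too many probes.} In a probe of level $d$, condition on the seeds, the past and the coins of the reduction, and let $f(p)$ be the probability that $a_t=1$ given $p$. Differentiating the product measure gives
\[
\E\Bigl[a_t\sum_{i\in J\text{ of level }d}(v_t(i)-p)\Bigm|p\Bigr]=p(1-p)f'(p).
\]
Integrating over $p$, the total level-$d$ score of $J$ grows in expectation by $(f(1)-f(0))/\pi$. Given only the attacker's view, this averages to $(g_{d+1}-g_d)/\pi\ge2^{-d-2}/\pi$.

On the other hand, the final level-$d$ score of a seed is at most $10s_d$ plus its largest absolute increment. There are at most $s_d^2$ increments, each with conditional second moment at most $1$, also given the seeds. So the largest one has expectation at most $s_d$, and the total level-$d$ score of $J$ has expectation at most $11ks_d$. The expected number of probes of level $d$ is therefore at most $44\pi\,2^dks_d$. By Markov's inequality, this number reaches $s_d^2$ with probability at most $44\pi\,2^dk/s_d\le2^{-d-2}$. Summed over $d$, this is at most $1/2$.

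\emph{Too much loss.} Condition on $J$ and let $i\notin J$. The level-$d$ score of $i$ is a martingale with total variance at most $s_d^2$. By Kolmogorov's inequality, once at level $d$, the seed moves up with probability at most $1/100$. Thus it reaches level $d$ with probability at most $100^{-d}$. It errs only in probes of levels it has reached, or under Rule 2 when it is at level $D$. The seeds in $J$ contribute at most $kT/N=1$ to $\bar L_T$. Hence
\[
\E\bar L_T\le\sum_{d<D}s_d^2\,100^{-d}+T\cdot100^{-D}+1=O(k^2).
\]
If $k\le c\sqrt M$, then $\Pr[\bar L_T>M-1]\le1/4$.

So with probability at least $1/4$ the attacker never quits. The number of probes is at most $\sum_{d<D}s_d^2=O(k^2T^{0.61})$. Under Rules 1 and 2 the reduction errs with conditional probability at least $1/4$. Its expected number of mistakes is therefore at least $(T-O(k^2T^{0.61}))/16$, which exceeds $T/20$ for large $T$.

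Finally, fix the attacker's coins so that this bound persists. As in Lemma~\ref{lem:realize}, the table and the label become functions $v_x$ and $h(x)$ of the instance. Let $\cH=\{h\}$. The learner with seed $i$ predicts $v_x(i)$ as long as $\bar L_{t-1}\le M-1$ on the sequence it has seen, and follows $h$ afterwards. It makes at most $M$ mistakes in expectation on every fixed realizable sequence. On the attacker's sequences it reproduces the tables exactly, because after quitting the table agrees with $h$. \qed

\end{document}
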